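# Data-Driven Minimum-Energy Controls from Noiseless Final Outputs: The Exact Long-Horizon Threshold for Cyclic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baggio, Katewa, and Pasqualetti showed that $mT$ experiments, each recording only a final state or output, determine the minimum-energy controls of a linear system with $m$ inputs and horizon $T$. We replace $mT$ by a sharp count that does not grow with $T$. For a minimal system $(A,B,C)$ of order $n$, let $\mu$ be the largest ratio $\dim S/\dim CS$ over nonzero $A$-invariant subspaces $S$. Assume that $T\ge 3n$, and that $A$ is cyclic or the full state is measured. Then $N$ noiseless Gaussian experiments determine the minimum-energy controls with probability one, among systems of order at most $n$, if and only if $N>n+m\mu$. For other systems the threshold increases by at most $g-1$, where $g$ is the largest geometric multiplicity of $A$, and this increase can occur. Even adaptive experiments need $N\ge n+m\mu$ in the worst case over nearby systems with the same $\mu$. An explicit formula comes within one experiment of this lower bound when $n$ and $\mu$ are known, the eigenvalues are distinct and lie in a known disc, and $T\ge 2n^2$. For strongly connected networks with all self-loops and generic weights, $\mu=n/p$ wherever the $p$ sensors are placed.

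## I. Introduction

Let the linear system
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(0)=0,\tag{1}$$
have $n\ge1$ states, $m$ inputs, and $p$ outputs. With $u=[u(T-1)^{\mathsf T}\cdots u(0)^{\mathsf T}]^{\mathsf T}$, the output at time $T$ is $Hu$, where
$$H=C\Gamma,\qquad \Gamma=[B\;\;AB\;\cdots\;A^{T-1}B].$$
Among the inputs that reach a target $y_{\rm f}\in\operatorname{Im}H$, the one of least energy is
$$u^*=H^\dagger y_{\rm f}.\tag{2}$$

Suppose that the system is unknown, and that only the inputs $U=[u_1\cdots u_N]$ and final outputs $Y=HU$ of $N$ experiments are available. The main theorem of Baggio, Katewa, and Pasqualetti [1] recovers (2) when $U$ has full row rank. It is stated for $C=I$ and extended to outputs in Remark 4 of that paper. For $C=I$, its corollary places the required number of experiments between $n$ and $mT$. This gap is unbounded as the horizon grows.

We show that the required number is governed by
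$$\mu=\max\left\{\frac{\dim S}{\dim CS}\;:\;0\ne S\subseteq\mathbb R^n,\ AS\subseteq S\right\}.\tag{3}$$
Here and below (1) is minimal, that is, controllable and observable, unless stated otherwise. Passing to a minimal realization does not change $H$, and observability makes the denominator in (3) positive. The index $\mu$ measures how many modes can be crowded into few output directions. It equals $1$ when $C=I$.

**Paper contributions.** First, for $T\ge3n$, we prove that the number of noiseless random experiments needed for almost sure recovery is exactly
$$N^*=n+\lfloor m\mu\rfloor+1.$$
This holds for every minimal system that has $C=I$ or a cyclic $A$ (one Jordan block per eigenvalue). The threshold is the same for one nonzero target as for all targets. For the remaining systems we locate it up to an additive term that cannot be reduced in general.

Second, for $T\ge2n$, we prove a local worst-case lower bound of $n+\lceil m\mu\rceil$ for adaptive strategies that compute all minimum-energy inputs.

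Third, we give an offline design and an explicit formula that exceed this bound by at most one experiment. They require known $n$ and $\mu$, distinct eigenvalues in a known disc, and $T\ge2n^2$. Finally, we compute $\mu$ for generic strongly connected networks with self-loops.

**Related work.** The count $mT$ reappears in the network extension [2] of [1]. The extension [3] measures initial and final states and uses $mT_i+n$ experiments for each horizon $T_i$. Counts independent of $T$ follow from general results. The Ho–Kalman procedure [4] works with $2nm$ impulse experiments. The theorem that $d+1$ generic measurements identify a point of a $d$-dimensional variety [5] gives $n(m+p)+1$ experiments; see also [6], [7]. This route extracts only one scalar equation from each experiment. For single-output systems, Sun, Oymak, and Fazel [8] use $O(mn\log^2T)$ final-output experiments and a convex program that, unlike our results, tolerates noise.

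When a whole trajectory is recorded, Camlibel, van Waarde, and Rapisarda [9] determine the shortest identifying experiment. For known order it has $n+\ell+m(\ell+1)$ samples, where $\ell$ is the observability index. Their model includes feedthrough and an unknown initial state. The index $\mu$ is never larger than $\ell$ and can be much smaller.

We borrow the notion of informative data from [10]. Counting the dimension of the competing models is a standard technique [5]–[7], and Wax and Ziskind [11] used it in array processing to obtain bounds that improve with the rank of the signal. To our knowledge, the law governed by (3) and its matching converses are new.

## II. Learning minimum-energy controls from few experiments

A system $(A',B',C')$ *explains the data* if its order is at most $n$ and $H'U=Y$. Primed symbols refer to this second system. In the *full-state case*, $C=I$ is known and we also require $C'=I$.

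We call $U$ *informative* if every explaining system has $H'=H$. Equivalently, all explaining systems have the same control map $H^\dagger$. For informative $U$,
$$u^*=(H')^\dagger y_{\rm f}\quad\text{for any system that explains the data.}\tag{4}$$
"Almost every" refers to Lebesgue measure, so it means probability one for independent Gaussian inputs.

Let $g$ be the largest geometric multiplicity of an eigenvalue of $A$, so that $A$ is cyclic exactly when $g=1$. The observability index $\ell$ is the least integer for which $x\mapsto(Cx,\dots,CA^{\ell-1}x)$ is injective. This map sends an invariant subspace $S$ into $(CS)^\ell$. Hence
$$n/p\le\mu\le\ell\le n.$$

We identify an input with the polynomial $\sum_{t<T}u(T-1-t)z^t$ and define
$$\phi:\mathbb R[z]^m\to\mathbb R^n,\qquad \phi\Big(\sum_t v_tz^t\Big)=\sum_tA^tBv_t.$$
This map is onto, and $\phi(zu)=A\phi(u)$.

We use three standard facts about dimension [12], which also have the usual versions for complex constructible sets.

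- Semialgebraic maps do not increase dimension.
- If all nonempty fibers of a semialgebraic map $f$ on $\mathcal P$ have dimension at most (at least) $d$, then $\dim\mathcal P$ is at most (at least) $\dim f(\mathcal P)+d$.
- The real points of a complex variety of dimension $d$ have real dimension at most $d$.

Sets of subspaces are regarded as subsets of Grassmannians.

### A. The threshold for random experiments

**Lemma 2.1 (Excluding a family of row spaces).** *Let $\mathcal R$ be a semialgebraic set of matrices with $d$ columns and rank $k\ge1$, whose row spaces form a set of dimension less than $kN$. Then, for almost every $U\in\mathbb R^{d\times N}$, we have $RU\ne0$ for all $R\in\mathcal R$.*

*Proof.* The matrices $U$ annihilated by a given row space form a space of dimension $(d-k)N$. The pairs consisting of a row space and a matrix that it annihilates therefore have dimension less than $dN$. So does their projection onto $U$. ∎

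**Lemma 2.2 (Output images of invariant subspaces).** *The set $\mathcal V_k=\{CS: AS\subseteq S,\ \dim CS=k\}$ has dimension at most $k(g-1)$.*

*Proof.* It suffices to bound the complex dimension of the same set defined over $\mathbb C$. We use induction, starting from $\mathcal V_0=\{0\}$.

Let $V=CS\in\mathcal V_k$ with $k\ge1$. Choose $V_0\subsetneq V$ of largest dimension in $\bigcup_j\mathcal V_j$. The largest invariant subspace that $C$ maps into $V_0$ is
$$S_0=\bigcap_{t<n}(CA^t)^{-1}V_0,$$
and $CS_0=V_0$. Since $S\not\subseteq S_0$, the space $(S+S_0)/S_0$ contains an eigenvector $x+S_0$ of the induced map. The subspace $C(S_0+\mathbb Cx)$ lies in $V$ and strictly contains $V_0$. By the choice of $V_0$, it equals $V$.

Thus $V$ is determined by some $V_0\in\mathcal V_{k-1}$ and an eigendirection on $\mathbb C^n/S_0$. Passing to a quotient does not increase the dimension of the cokernel of $A-\lambda I$. The eigendirections therefore form a set of dimension at most $g-1$, which completes the induction. ∎

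**Theorem 2.3 (Minimum-energy controls from random experiments).**

*(i) If $T\ge2n$ and $N>n+m\mu+g-1$, then almost every $U$ is informative.*

*(ii) In the full-state case, if $N>n+m$, then almost every $U$ is informative. This holds for every $T$ and every pair $(A,B)$, controllable or not.*

*(iii) Let $T\ge3n$, $N\le n+m\mu$, and $0\ne y_{\rm f}\in\operatorname{Im}H$. For all $U$ in a nonempty open set, the data are explained by a minimal system of order $n$ with $\operatorname{Im}H'=\operatorname{Im}H$ and $H'u^*\ne y_{\rm f}$.*

*Proof of (i).* Take a system of order at most $n$ with $H'\ne H$. We may assume that it is controllable and has order $n$. To arrange this, restrict it to its controllable part and append controllable, unobserved modes with new distinct eigenvalues. Define
$$S=\phi(\operatorname{Ker}\phi'),\qquad V=CS,\qquad k=\dim V.$$
The subspace $S$ is $A$-invariant. It depends semialgebraically on $(A',B')$, because $x\in S$ exactly when $(x,0)$ is reachable for the two systems driven by a common input.

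Suppose first that $S=0$. Then $\phi$ and $\phi'$ have the same kernel, so $H'-H=\Delta\Gamma$ for some $\Delta\ne0$. All such systems are excluded when $\Gamma U$ has rank $n$, which holds for almost every $U$.

Now let $S\ne0$, so that $k\ge1$. Let $Q\in\mathbb R^{k\times p}$ select $k$ output coordinates with $QV=\mathbb R^k$, and set
$$R=Q(H'-H).$$
If the primed system explains the data, then $RU=0$. We compute the rank of $R$ and bound the dimension of the set of all such matrices.

*Rank.* Suppose that $\xi^{\mathsf T}R=0$. The sequence $\xi^{\mathsf T}Q(C'A'^tB'-CA^tB)$ satisfies a recurrence of order $2n$ and vanishes for $t<2n$, so it vanishes identically. Hence
$$\xi^{\mathsf T}QC\phi=\xi^{\mathsf T}QC'\phi'.$$
Evaluating on $\operatorname{Ker}\phi'$ gives $\xi^{\mathsf T}QV=0$, and thus $\xi=0$. So $R$ has rank $k$.

*Dimension.* Fix $V$ and $Q$. Let $S_V\supseteq S$ be the largest invariant subspace with $CS_V=V$. Its dimension $s$ satisfies $s\le\mu k$. Let $(A_2,B_2)$ be the pair induced on $\mathbb R^n/S_V$, in a fixed basis.

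The composition of $\phi$ with the quotient map vanishes on $\operatorname{Ker}\phi'$. It therefore equals $P\phi'$ for a surjective matrix $P$, which satisfies $PA'=A_2P$ and $PB'=B_2$. In coordinates where $P=[0\;\;I]$,
$$A'=\begin{bmatrix}*&*\\0&A_2\end{bmatrix},\qquad B'=\begin{bmatrix}*\\B_2\end{bmatrix}.$$
Thus $R$ is a polynomial function of the $s(n+m)$ starred entries and the $kn$ entries of $QC'$.

The coordinate changes $\left[\begin{smallmatrix}*&*\\0&I\end{smallmatrix}\right]$ preserve this form and leave $R$ unchanged. They form a group of dimension $sn$, which acts freely on controllable pairs. For fixed $V$ and $Q$, the possible $R$ therefore have dimension at most
$$s(n+m)+kn-sn\le k(n+m\mu).$$

There are finitely many choices of $Q$. By Lemma 2.2, letting $V$ vary gives dimension at most $k(n+m\mu+g-1)<kN$. Applying Lemma 2.1 for each $k$ proves (i).

*Proof of (ii).* Suppose that $H'-H$ has rank $k\ge1$. Write $H'-H=JR$, where $J$ has $k$ orthonormal columns and $R=[R_0\cdots R_{T-1}]$. The blocks $E_t=A'^tB'-A^tB$ satisfy
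$$E_{t+1}=A'E_t+(A'-A)A^tB.$$
Multiplying by $J^{\mathsf T}$ gives
$$R_{t+1}=FR_t+GA^tB,\qquad 0\le t\le T-2,$$
for some $F\in\mathbb R^{k\times k}$ and $G\in\mathbb R^{k\times n}$.

The rank-$k$ matrices that obey such a recursion are parametrized by $(F,G,R_0)$, so they have dimension at most $k^2+kn+km$. They are closed under left multiplication by invertible matrices. Their row spaces thus have dimension at most $k(n+m)<kN$, and Lemma 2.1 applies.

*Proof of (iii).* Let $S$ attain the maximum in (3), with $s=\dim S$ and $k=\dim CS$. In state and output coordinates adapted to $S$ and $CS$,
$$A=\begin{bmatrix}A_1&A_{12}\\0&A_2\end{bmatrix},\quad B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\quad C=\begin{bmatrix}C_1&C_{12}\\0&C_2\end{bmatrix},\quad\Gamma=\begin{bmatrix}\Gamma_1\\\Gamma_2\end{bmatrix}.\tag{5}$$
Here $C_1\in\mathbb R^{k\times s}$ has rank $k$, and some blocks may be empty. The pair $(A_2,B_2)$ is controllable. The pair $(A_2,C_2)$ is observable, since otherwise $S$ could be enlarged without enlarging $CS$.

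Deleting columns of $U$ maps open sets to open sets. We may therefore take $N=n+r$ with $r=\lfloor ms/k\rfloor$.

*Step 1: competing systems.* Replace the modes in $S$ by new ones:
$$A'=\operatorname{diag}(\lambda_1,\dots,\lambda_s,A_2),\quad B'=[b_1\cdots b_s\;\;B_2^{\mathsf T}]^{\mathsf T},\quad C'=\begin{bmatrix}c_1\cdots c_s&D\\0&C_2\end{bmatrix},$$
where $b_i=(1,\beta_{i2},\dots,\beta_{im})^{\mathsf T}$. Let $\omega$ collect $\lambda_i,\beta_{ij},c_i,D$. The last $p-k$ rows of $H'$ and $H$ agree. Their first $k$ rows are
$$H_1'(\omega)=\sum_{i=1}^sc_iw_i+D\Gamma_2,\qquad H_1=C_1\Gamma_1+C_{12}\Gamma_2,$$
where $w_i=[b_i^{\mathsf T}\;\;\lambda_ib_i^{\mathsf T}\;\cdots\;\lambda_i^{T-1}b_i^{\mathsf T}]$. Choose a real $\omega_0$ such that:

- the $\lambda_i$ are distinct and are not eigenvalues of $A$;
- any $k$ of the $c_i$ are linearly independent;
- $H_1'(\omega_0)u^*\ne H_1u^*$.

Each condition excludes a proper algebraic set. For the last one, $u^*\ne0$ implies that $w_1u^*$ is a nonzero polynomial in $\omega$, so $H_1'u^*$ depends on $c_1$.

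The conditions persist near $\omega_0$. By the eigenvector test for controllability and observability [13], they make the primed system minimal. They also give $H'u^*\ne y_{\rm f}$ and
$$\operatorname{Im}H'=\mathbb R^k\times\operatorname{Im}C_2=\operatorname{Im}H.$$

*Step 2: independent rows.* At $\omega_0$, let $w_{i1}=\partial w_i/\partial\lambda_i$, and let $w_{ij}=\partial w_i/\partial\beta_{ij}$ for $j\ge2$. We claim that the $w_i$, the $w_{ij}$, and the rows of $\Gamma$ are linearly independent.

A linear combination of them consists of the first $T$ terms of a sequence annihilated by $\det(zI-A)\prod_i(z-\lambda_i)^2$. This polynomial has degree $n+2s\le T$. If the combination vanishes, then so does the whole sequence, and its transform satisfies
$$\xi^{\mathsf T}(zI-A)^{-1}B+\sum_i\left[\frac{\big(\alpha_ib_i+\sum_{j\ge2}\alpha_{ij}e_j\big)^{\mathsf T}}{z-\lambda_i}+\frac{\alpha_{i1}b_i^{\mathsf T}}{(z-\lambda_i)^2}\right]=0.$$
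Since $b_i,e_2,\dots,e_m$ is a basis, the polar parts force all $\alpha_i$ and $\alpha_{ij}$ to vanish. Controllability then gives $\xi=0$.

*Step 3: choice of the experiments.* By Step 2, we can prescribe the products of these rows with a matrix $U_0$ arbitrarily. First require
$$[w_1^{\mathsf T}\cdots w_s^{\mathsf T}\;\;\Gamma_2^{\mathsf T}]^{\mathsf T}U_0=[I_n\;\;0].\tag{6}$$
This fixes $H_1'(\omega_0)U_0$ and $\Gamma_2U_0$. Since $C_1$ is onto, we can next choose $\Gamma_1U_0$ so that $H_1U_0=H_1'(\omega_0)U_0$.

Finally, list the $sm$ pairs $(i,j)$ with $i$ varying fastest. Split the first $kr\le sm$ pairs into $r$ consecutive groups of size $k$. Require $w_{ij}U_0=e_{n+h}^{\mathsf T}$ for the pairs in group $h$. Because $k\le s$, each group contains $k$ different indices $i$.

*Step 4: perturbation.* The map $\Psi(\omega,U)=(H_1'(\omega)-H_1)U$ vanishes at $(\omega_0,U_0)$, and its derivative in $\omega$ at that point is onto $\mathbb R^{k\times N}$. Indeed, by (6), variations of the $c_i$ and $D$ give all matrices supported on the first $n$ columns. The parameters in group $h$ give the matrices $c_ie_{n+h}^{\mathsf T}$ for $k$ independent vectors $c_i$. These span all matrices supported on column $n+h$.

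By the implicit function theorem, every $U$ near $U_0$ admits an $\omega$ near $\omega_0$ with $H'U=HU$. In the full-state case $C'$ is invertible, and a change of state coordinates makes $C'=I$. ∎

In part (iii), the true optimal input does not even reach the target in the competing system. The data therefore fail to determine the control for that single target.

**Corollary 2.4 (Exact number of random experiments).** *Let $T\ge3n$, and let $N^*$ be the least $N$ for which almost every $U$ is informative. Then*
$$n+\lfloor m\mu\rfloor+1\;\le\;N^*\;\le\;n+\lfloor m\mu\rfloor+g.$$
*If $A$ is cyclic, or in the full-state case, then $N^*=n+\lfloor m\mu\rfloor+1$. In these two cases, $N^*$ is also the threshold for determining the minimum-energy input to any one nonzero reachable target.*

*Proof.* Parts (i) and (ii) of Theorem 2.3 give the upper bounds. Part (iii) gives the lower bounds, because nonempty open sets have positive measure. ∎

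**Example 1 (The term $g-1$ is sharp).** Let $m=p=g\ge2$ and $T\ge3n$, and take the delay $y(t)=u(t-g)$. Then $n=g^2$, the matrix $A$ has $g$ Jordan blocks at zero, and $\mu=n/p=\ell=g$. We show that
$$N=n+m\mu+g-1=2g^2+g-1$$
experiments are uninformative on an open set.

Consider the row transfer function
$$h(z)=\sum_{j=1}^ga_j^{\mathsf T}z^{-j}+\sum_{i=1}^g\frac{b_i^{\mathsf T}}{z-\lambda_i},$$
where the $a_j$ form a basis of $\mathbb R^g$, the $b_i$ are nonzero, and the $\lambda_i$ are distinct and nonzero. Choose $v$ with $a_j^{\mathsf T}v=0$ for $j<g$ and $a_g^{\mathsf T}v=-1$. The matrix $z^{-g}I+v\sum_ja_j^{\mathsf T}z^{-j}$ annihilates $v$, so it is realized by $g-1$ delay lines of length $g$. Hence $z^{-g}I+vh(z)$ has order at most $n$. For this system $H'-H=v\hat h$, where $\hat h\neq0$ lists the first $T$ coefficients of $h$.

The row $\hat h$ depends on $N+1$ parameters. Its partial derivatives are independent, as in Step 2. Their span contains $\hat h$, which is linear in the $a_j$ and $b_i$. Choose $U_0$ to map this span onto $\mathbb R^N$ with $\hat hU_0=0$. The implicit function theorem then solves $\hat hU=0$ for all $U$ near $U_0$. Thus the upper bound of Corollary 2.4 is attained for every $g$. □

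**Remark 1 (Unknown order).** Under the hypotheses of Theorem 2.3(i), any system of lowest order with $H'U=Y$ almost surely has $H'=H$. This rule uses neither $n$ nor $\mu$. One may stop as soon as the current fit predicts the next Gaussian experiment. A wrong $H'$ passes this test with probability zero, so stopping costs at most one additional experiment. □

### B. A lower bound for adaptive experiments

An *adaptive strategy* chooses each $u_i$ as a Borel function of $y_1,\dots,y_{i-1}$. It then returns a Borel function of $y_1,\dots,y_N$ as its estimate of $H^\dagger$. A strategy can guess any one system, so a lower bound must concern a family.

**Theorem 2.5 (Limits of adaptive experiments).** *Let $T\ge2n$, and write the system as in (5). Let $\Theta$ be a sufficiently small open neighborhood of it in the affine space where $A_2,B_2,C_2$ and the zero blocks are fixed. All systems in $\Theta$ are minimal and have the same index $\mu$. If $N<n+m\mu$, then every adaptive strategy returns an incorrect $H^\dagger$ for almost every system in $\Theta$.*

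*Proof.* Minimality is an open condition, and the block structure keeps the index at least $s/k=\mu$. Suppose that a sequence of systems with larger index converges to the given one. Along a subsequence, their maximizing subspaces converge, have a fixed dimension $s'$, and have output images of a fixed dimension $k'$, with $s'/k'>\mu$. The limit is invariant, has dimension $s'$, and has an output image of dimension at most $k'$. This contradicts (3).

Let $E\subseteq\Theta$ be the Borel set on which the strategy succeeds. We prove the following claim by downward induction on $j$.

*If $y_1,\dots,y_j$ are constant on an analytic submanifold $\mathcal M\subseteq\Theta$ of dimension greater than $sn+k(N-j)$, then $E\cap\mathcal M$ has measure zero in $\mathcal M$.*

For $j=N$, all systems in $E\cap\mathcal M$ have the same $H^\dagger$, and hence the same first $2n$ Markov parameters. Being minimal, they are similar to each other [13]. A similarity $P$ between two of them satisfies $\Gamma'=P\Gamma$. Both controllability matrices have lower block $\Gamma_2$, so $[0\;\;I]P=[0\;\;I]$. Thus $E\cap\mathcal M$ lies in a smooth image of an open subset of $\mathbb R^{sn}$, and it has measure zero in $\mathcal M$.

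For $j<N$, the input $u_{j+1}$ is constant on $\mathcal M$. The output $y_{j+1}$ is therefore analytic on $\mathcal M$, and only its first $k$ entries vary. Outside a null set, this map has locally constant rank at most $k$. In suitable local coordinates it is a projection, with level sets of dimension at least $\dim\mathcal M-k$. The induction hypothesis applies to each level set, and Fubini's theorem proves the claim.

Finally, $\dim\Theta=s(n+m)+kn$, which exceeds $sn+kN$ exactly when $N<n+m\mu$. The claim with $j=0$ proves the theorem. ∎

Conditioning on the random seed extends the theorem to randomized strategies. For cyclic $A$, and in the full-state case, adaptive design on $\Theta$ therefore saves at most one experiment over Gaussian inputs. It saves none when $m\mu$ is not an integer.

### C. An explicit expression of minimum-energy controls

Expression (4) requires a model that fits the data, and we do not claim an efficient method for finding one from unstructured inputs. For cyclic $A$, we now design inputs that make the computation explicit. The idea is to apply the Ho–Kalman construction [4] to $\theta(A)$, where the polynomial $\theta$ lowers the observability index from $\ell$ to $\lceil\mu\rceil$.

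**Lemma 2.6 (Complex invariant subspaces).** *On complex $A$-invariant subspaces, the function $\delta(S)=\mu\dim CS-\dim S$ is nonnegative and satisfies*
$$\delta(S_1+S_2)+\delta(S_1\cap S_2)\le\delta(S_1)+\delta(S_2).$$

*Proof.* The inequality follows from $C(S_1\cap S_2)\subseteq CS_1\cap CS_2$. Apply it to $S$ and its conjugate $\bar S$. Their sum and intersection are complexifications of real invariant subspaces, so the left side is nonnegative by (3). The right side equals $2\delta(S)$. ∎

Choose a basis $v_1,\dots,v_m$ of $\mathbb R^m$ and an integer $L$. Let $\theta$ be a real polynomial that is injective on a known open subset of $\mathbb C$ containing the spectrum of $A$, and let $\theta^{-1}$ be its inverse there. Perform two groups of experiments.

1. Apply $\theta(z)^jv_1$ for $j=0,\dots,n+L-1$. Call the outputs $\eta_j$.
2. Apply $\sum_{j=2}^mf_{ij}(z)v_j$ for $i=1,\dots,N_2$, where $N_2=\lceil(m-1)\mu\rceil$ and $\deg f_{ij}<n$. Stack the outputs in a vector $\zeta$.

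Let $Z_0=[\eta_{i+j}]$ and $Z_1=[\eta_{i+j+1}]$, with $0\le i<L$ and $0\le j<n$. Define
$$\begin{aligned}
\hat A&=\theta^{-1}(Z_0^\dagger Z_1),&\hat C&=[\eta_0\cdots\eta_{n-1}],\\
M&=[\hat Cf_{ij}(\hat A)]_{i,j},&[\hat b_2^{\mathsf T}\cdots\hat b_m^{\mathsf T}]^{\mathsf T}&=M^\dagger\zeta,
\end{aligned}$$
and $\hat B=[e_1\;\hat b_2\cdots\hat b_m][v_1\cdots v_m]^{-1}$. The second group is empty when $m=1$.

**Theorem 2.7 (Explicit data-driven minimum-energy controls).** *In each of the following cases, for almost every choice of the $v_j$ and $f_{ij}$, and for all $y_{\rm f}\in\operatorname{Im}H$,*
$$u^*=[\hat C\hat B\;\;\hat C\hat A\hat B\;\cdots\;\hat C\hat A^{T-1}\hat B]^\dagger y_{\rm f}.\tag{7}$$

*(i) The matrix $A$ is cyclic, $T\ge n+\ell$, $\theta(z)=z$, and $L=\ell$. Then $N=n+\ell+\lceil(m-1)\mu\rceil$.*

*(ii) The matrix $A$ has distinct eigenvalues in a known disc $|z|<\rho$, $T\ge2n^2$, $L=\lceil\mu\rceil$, and*
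$$\theta(z)=z+\sum_{j=2}^n\epsilon_jz^j,\qquad\sum_{j=2}^nj|\epsilon_j|\rho^{j-1}<1,$$
*with the real coefficients $\epsilon_j$ outside a null set. Then*
$$N=n+\lceil\mu\rceil+\lceil(m-1)\mu\rceil\le n+\lceil m\mu\rceil+1.$$

*Proof.* In both cases all inputs have degree less than $T$. In case (ii), $|d\theta/dz-1|<1$ on the disc, so integration along segments shows that $\theta$ is injective there. Put $F=\theta(A)$. The matrix function $\theta^{-1}(F)$ equals $A$, and in particular $A$ is a polynomial in $F$.

*Observability.* We show that the matrix $\mathcal O$ with block rows $C,CF,\dots,CF^{L-1}$ has rank $n$. In case (i) this is the definition of $\ell$.

In case (ii), let $x_1,\dots,x_n$ be a basis of complex eigenvectors. Lemma 2.6 gives
$$|I|\le L\dim\operatorname{span}\{Cx_i:i\in I\}\quad\text{for every } I\subseteq\{1,\dots,n\}.$$
The Rado–Horn theorem [14], [15] states that a finite family of vectors satisfies these inequalities if and only if it can be partitioned into $L$ linearly independent sets. Fix such a partition.

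For the moment, let $\theta$ be a complex polynomial of degree less than $n$ that takes the value $h$ on the eigenvalues of the $h$-th set. If $\mathcal O\sum_i\alpha_ix_i=0$, inverting a Vandermonde matrix shows that $\sum_i\alpha_iCx_i$ vanishes over each set separately. Hence $\alpha=0$.

So $\mathcal O$ has rank $n$ on a nonempty Zariski-open set of complex polynomials of degree at most $n$. This set contains a polynomial with nonzero linear coefficient. The rank is unchanged under $\theta\mapsto a\theta+c$ with $a\ne0$, so it equals $n$ for some $z+\sum_{j\ge2}\epsilon_jz^j$. Some minor of $\mathcal O$ is therefore a nonzero polynomial in $\epsilon$, and it is nonzero for almost every real $\epsilon$.

*Recovery of $A$ and $C$.* A cyclic matrix has finitely many left eigendirections. By controllability, $b=Bv_1$ is a cyclic vector of $A$ for almost every $v_1$. It is then also cyclic for $F$. Use the basis $b,Fb,\dots,F^{n-1}b$. Since $\eta_j=CF^jb$, in this basis
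$$b=e_1,\qquad C=\hat C,\qquad Z_0=\mathcal O,\qquad Z_1=\mathcal OF.$$
It follows that $\hat A=A$.

*Recovery of $B$.* The vector $\zeta$ equals $M$ times the stack of $Bv_2,\dots,Bv_m$, so it remains to show that $M$ is injective. A nonzero kernel vector gives a nonzero $\Delta\in\mathbb R^{n\times(m-1)}$ with
$$R_\Delta U_2=0,\qquad R_\Delta=C[\Delta\;\;A\Delta\;\cdots\;A^{n-1}\Delta],$$
where the $i$-th column of $U_2$ lists the coefficients of $f_{i2},\dots,f_{im}$.

Let $S$ be the reachable subspace of $(A,\Delta)$. Then $R_\Delta$ has rank $k=\dim CS\ge1$. The columns of $\Delta$ lie in $S$, and scaling $\Delta$ preserves the row space of $R_\Delta$. For fixed $S$, these row spaces have dimension at most
$$(m-1)\dim S-1<kN_2.$$
A cyclic matrix has finitely many invariant subspaces, so Lemma 2.1 excludes all $\Delta\neq0$ for almost every $U_2$. Thus $\hat B=B$, and (7) follows. ∎

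Case (i) uses only linear algebra. Case (ii) also diagonalizes $Z_0^\dagger Z_1$ and solves a scalar polynomial equation for each eigenvalue. Its count is within one of the lower bound of Theorem 2.5, and equals it when $\mu$ is an integer. The design requires $n$ and $\mu$, and also $\ell$ in case (i).

**Remark 2 (Nonzero initial state).** Suppose that all experiments start from the same unknown $x_0$. One additional experiment with zero input measures $CA^Tx_0$. After subtracting this vector from the outputs and the target, all the sufficiency results above apply. □

## III. Analysis of network systems

The index $\mu$ can be far above the value $n/p$ suggested by a parameter count. For instance, let $A$ be diagonal with distinct entries. If one output sees $n-p+1$ modes and each other output sees one of the remaining modes, then $\mu=n-p+1$. This crowding does not occur in generic strongly connected networks.

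**Theorem 3.1 (Independence of sensor placement).** *Let $A$ be the weighted adjacency matrix of a strongly connected directed graph on $n$ nodes, with a self-loop at every node. Let $B$ select $m\ge1$ nodes, and let $C$ select $p\ge1$ distinct nodes. For almost all weights, the system is minimal, $A$ has distinct eigenvalues, and $\mu=n/p$. Hence, for $T\ge3n$,*
$$N^*=n+\lfloor mn/p\rfloor+1.$$

*Proof.* Almost all choices of weights are algebraically independent over $\mathbb Q$. Fix such a choice, and let $\mathbb K$ be the field that it generates.

We first recall the classical argument, going back to Frobenius (see [16]), that $\det(zI-A)$ is irreducible. Regard the nonzero entries of $zI-A$ as independent variables. The determinant is homogeneous of degree one in each row and each column. In a factorization, each row and column therefore belongs to exactly one factor.

Every variable occurs in the determinant, because its edge lies on a cycle that can be completed by self-loops. Thus row $i$ and column $j$ belong to the same factor whenever entry $(i,j)$ is nonzero. The self-loops and connectivity force all rows and columns into one factor. By Gauss's lemma, the characteristic polynomial is irreducible over $\mathbb K$.

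Consequently, the eigenvalues are distinct and no nonzero proper invariant subspace is defined over $\mathbb K$. The reachable and unobservable subspaces are defined over $\mathbb K$, so the system is minimal.

The last step follows the uniqueness argument for Harder–Narasimhan filtrations [17]. By Lemma 2.6, the invariant subspaces with $\delta=0$ are closed under sums. There is a largest one, which is nonzero and is spanned by eigenvectors with entries in the splitting field. The Galois group over $\mathbb K$ preserves ranks, so it preserves this subspace. It also permutes the eigendirections transitively. The subspace is therefore $\mathbb C^n$, and $\mu p=n$. ∎

As an illustration, take a bidirectional path with self-loops and generic weights. Let $n=100$, $m=10$, and $T=300$, and place sensors on the first $p=20$ nodes. Then $\ell=81$, whereas $\mu=5$. The following counts are evaluations of the formulas, not simulations.

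| Result | Experiments |
|---|---:|
| Full-row-rank condition [1], [2] | 3000 |
| General identifiability bound [5] | 3001 |
| First $2n$ impulse responses of each input [4] | 2000 |
| Explicit formula, Theorem 2.7(i) | 226 |
| Exact threshold for random inputs, Corollary 2.4 | 151 |
| Adaptive lower bound, Theorem 2.5 | 150 |

For $T\ge20000$, Theorem 2.7(ii) attains $150$. In the different data model of [9], the same system requires a trajectory of $1001$ samples. None of these counts assumes knowledge of the graph.

## IV. Conclusion and future work

For minimal systems that are cyclic or fully measured, and for $T\ge3n$, the full-row-rank requirement of [1] can be replaced by $n+\lfloor m\mu\rfloor+1$ random experiments. No smaller number succeeds with probability one, and adaptive design saves at most one experiment in the local worst case.

All results assume exact data and exact arithmetic, and they do not bound the conditioning of (4) or (7). Other open questions are the threshold for output measurements over short horizons, its exact value for each noncyclic system, and an efficient algorithm that attains it with unstructured inputs.
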